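\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Memorization-Dilation Revisited:\\ Short Proofs for Neural Collapse Under Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse is the tendency of a trained classifier to send each class to a single feature vector. Nguyen, Levie, Lienen, Kutyniok and H\"ullermeier gave two theorems about it. The first says that the minimizers of the layer-peeled model with positive features are collapsed. The second says that, in their memorization-dilation model of label noise, label smoothing dilates the classes less than cross-entropy. We give short proofs of both. The first follows from one identity, which also removes its condition on the parameters. The second follows by comparing the risk at small dilations with the risk of full memorization. Its printed statement omits two conditions that the original proof uses, and we show that it is false if either is left out. We prove it with these conditions, and with a weaker restriction on the noise than the original argument requires.
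\end{abstract}

\section{Introduction}

Deep classifiers that are trained past zero error tend to arrange their last layer in a rigid pattern, which \citet{papyan} named \emph{neural collapse} (NC). Consider $N\ge2$ classes with $K$ samples each. A network maps the $k$-th sample of class $n$ to a feature $h_n^{(k)}\in\R^M$, and then applies a linear classifier $W$ with rows $w_1,\dots,w_N$. Under NC, the features of each class merge, the centered class means form a regular simplex, the weights align with these centered means, and the classifier selects the nearest mean.

\citet{nguyen} study NC for the cross-entropy (CE) loss and for label smoothing (LS) \citep{szegedy}. They first treat the features as free nonnegative variables. They then introduce the \emph{memorization-dilation} (MD) model, in which fitting wrong labels forces the classes to spread out. Each model has one main theorem, and we keep their numbers.

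\begin{itemize}
\item \textbf{Theorem \ref{thm:lp}} describes the minimizers for nonnegative features. We prove it in full, for all parameter values, by writing the objective as a constant plus three nonnegative sums. This replaces two applications of Jensen's inequality, a chain of Cauchy--Schwarz inequalities with its equality analysis, and an optimization over three regions.
\item \textbf{Theorem \ref{thm:md}} says that LS dilates less than CE. The original proof locates the optimal noisy features on a circular arc and uses two Taylor approximations. Ours never locates them. One exact formula expresses the costs of memorization and of dilation through the same function, whose value cancels in the comparison.
\end{itemize}

The second theorem cannot be proved exactly as printed, because that statement is false (Proposition \ref{prop:false}). Section \ref{sec:printed} identifies the two conditions that were used in the original proof but left out of the statement. Our theorem covers every case in which those conditions hold.

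\section{Related Work}

Models with free features go back to \citet{mixon}, \citet{lu} and \citet{fang}. Without a sign constraint, \citet{zhu} determine the minimizers of the regularized CE risk. \citet{zhou} treat a class of losses that includes LS, and \citet{guo} give the LS minimizers in closed form. Bounding the CE loss from below by an affine function of the logits is an idea of \citet[Lemma B.5]{zhu}. We use it in the form of Gibbs' inequality, with the slope fixed in advance.

For nonnegative features, \citet{kini} obtain orthogonal class means under the supervised contrastive loss. \citet{dang} treat CE with imbalanced classes, using Jensen's inequality, Cauchy--Schwarz and first-order conditions. The closest work to our first proof is that of \citet{hong}, who solve the CE problem through a convex relaxation and verify its optimality conditions. Our identity can be read as an explicit certificate of this kind. It covers LS as well, and it is checked by expanding a square.

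For the MD model we know of no proof other than that of \citet{nguyen}. We keep their plan of comparing the optimal dilation with the dilation $r_{\max}$ that permits full memorization. We also use one fact about the function behind the inequality of \citet{kearns}. It was posed as a problem by \citet{berend} and proved by \citet{schlemm}; \citet{khribch} also use it on a bounded interval. We include Schlemm's argument for the part we need.

\section{Layer-peeled model with positive features}

Let $\pi_W(h)=\operatorname{softmax}(Wh)$. For $\alpha\in[0,1]$, the smoothed label of class $n$ and the corresponding loss are
\[
y_n^{(\alpha)}=(1-\alpha)e_n+\tfrac{\alpha}{N}\mathbf 1,
\qquad
\ell_\alpha(W,h,n)=-\ip{y_n^{(\alpha)},\log\pi_W(h)}.
\]
The choice $\alpha=0$ gives CE. Let $H$ be the matrix of all features, and let $\lambda_W,\lambda_H>0$. With Frobenius norms and an entrywise constraint, the problem is
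\begin{equation}\label{eq:P}\tag{$\mathcal P_\alpha$}
\min_{W,\;H\ge0}\ \mathcal L_\alpha(W,H):=\frac1{NK}\sum_{k,n}\ell_\alpha(W,h_n^{(k)},n)+\lambda_W\norm W^2+\frac{\lambda_H}{K}\norm H^2 .
\end{equation}

\begin{definition}[NC configurations]\label{def:nc}
A pair $(W,H)$ with $H\ge0$ is an \emph{NC configuration} if
\begin{enumerate}[label=(\roman*)]
\item $h_n^{(k)}=h_n$ does not depend on $k$;
\item $h_1,\dots,h_N$ are pairwise orthogonal and have equal norms;
\item $w_n=C\,Ph_n$ for a constant $C$, where $P$ is the projection onto the orthogonal complement of $\bar h=\frac1N\sum_nh_n$.
\end{enumerate}
\end{definition}

Condition (ii) gives $\ip{h_n-\bar h,\bar h}=0$, so that $Ph_n=h_n-\bar h$. We set
\begin{equation}\label{eq:const}
c=\sqrt{\frac{N\lambda_H}{(N-1)\lambda_W}},\qquad \beta=\alpha+2N\lambda_Wc .
\end{equation}

\begin{theorem}\label{thm:lp}
Let $M\ge N$ and $\alpha\in[0,1)$. Every global minimizer of \eqref{eq:P} is an NC configuration. If $\beta\le1$, the minimizers are exactly the NC configurations with
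\[
w_n=c(h_n-\bar h),\qquad c\norm{h_n}^2=t:=\log\Big(1+\frac{N(1-\beta)}{\beta}\Big).
\]
If $\beta\ge1$, the only minimizer is $(0,0)$.
\end{theorem}

The proof is in Appendix \ref{app:lp}. \citet{nguyen} state the first conclusion under the hypothesis $\frac{N-1}{N}\alpha+2\sqrt{(N-1)\lambda_W\lambda_H}<1$, which we do not need. That hypothesis allows $\beta\ge1$, so the zero pair counts as an NC configuration in their statement too.

\section{The Memorization-Dilation model}

\subsection{Motivation}

To fit a mislabeled sample, a network has to move its feature away from its true class. In the experiments of \citet{nguyen}, the spread of the test features grows roughly linearly with this displacement, at the same rate for CE and LS. The MD model imposes this relation as a constraint, for two classes.

\subsection{The model and the comparison of losses}

Fix a nonzero NC configuration $(W,H)$ with $N=2$ and $K=1$. Write
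\[
d=\norm{h_1-h_2},\qquad g_i(u)=\ell_\alpha(W,u,i)+\lambda\norm u^2\quad(i=1,2).
\]
For each $r\ge0$, let $\mu_r^1,\mu_r^2$ be probability distributions on $\R^M$ with mean $0$ and standard deviation $r$, meaning $\int\norm v^2d\mu_r^i=r^2$.

\begin{definition}\label{def:md}
Given a noise level $\eta\in(0,1]$ and a slope $C_{MD}>0$, the \emph{MD problem} is to minimize $F(r)+\eta\,G(U)$, where
\[
F(r)=\sum_{i=1}^2\int g_i(h_i+v)\,d\mu_r^i(v),\qquad G(U)=g_1(u_1)+g_2(u_2),
\]
over the dilation $r\ge0$ and the noisy features $U=(u_1,u_2)\ge0$, subject to
\[
\eta\norm{h_2-u_1}\le C_{MD}\,r/d,\qquad \eta\norm{h_1-u_2}\le C_{MD}\,r/d .
\]
\end{definition}

With $r_{\max}=\eta d^2/C_{MD}$, the constraints read
\begin{equation}\label{eq:con}
\norm{h_2-u_1},\ \norm{h_1-u_2}\ \le\ d\,r/r_{\max}.
\end{equation}
Thus $r_{\max}$ is the least dilation that allows full memorization, $U=H$. Superscripts $CE$ and $LS$ refer to $\alpha=0$ and to $\alpha=\alpha_0\in(0,1)$. The distributions may depend on the loss.

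\begin{assumption}\label{ass}
Let $M\ge2$ and $\lambda=\lambda_H$.
\begin{enumerate}
\item For each loss, $(W,H)$ minimizes
\[
\ell_\alpha(W,h_1,1)+\ell_\alpha(W,h_2,2)+\lambda_W\norm W^2+\lambda_H\norm H^2
\]
subject to $H\ge0$. We write $\gamma=\norm{H^{CE}}/\norm{H^{LS}}=d^{CE}/d^{LS}$.
\item There is a constant $A$ such that $\norm v\le Ar$ on the support of $\mu_r^i$.
\item $F^{LS}(r)>F^{LS}(r^{LS}_{\max})$ for all $r>r^{LS}_{\max}$.
\item $\max\{\sqrt\eta,\,A\eta\}<B$, where $B:=C_{MD}(1-1/\gamma)/d^{CE}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:md}
Under Assumption \ref{ass}, any optimal dilations $r_*^{CE}$ and $r_*^{LS}$ satisfy
\[
\frac{r_*^{CE}}{\norm{h_1^{CE}-h_2^{CE}}}>\frac{r_*^{LS}}{\norm{h_1^{LS}-h_2^{LS}}}.
\]
\end{theorem}

The proof is in Appendix \ref{app:md}.

\subsection{Relation to the printed statement}\label{sec:printed}

Items 1 and 2 are assumed by \citet{nguyen}. Their centering conditions follow from the zero mean, and we do not need their condition $\alpha_0>4\sqrt{\lambda_W\lambda_H}$. Two differences remain.

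\emph{Growth of $F$.} Item 3 is absent from their list, but it is asserted and used in the first step of the proof of their Lemma C.6. It holds automatically for \emph{scale families}, where $\mu_r^i$ is the law of $rV_i$ for a fixed random vector $V_i$ (Appendix \ref{app:prep}).

\emph{The noise bound.} Their printed bound is $\sqrt{2\eta}<B$. However, the constant in their Lemma C.6 contains a factor $A$, so the last step of their proof requires $A\sqrt{2\eta}<B$. Since $A\ge1$ and $\eta\le1$, this requirement implies item 4. The printed bound itself implies item 4 whenever $A^2\eta\le2$.

Neither omission is harmless, as Appendix \ref{app:ex} shows.

\begin{proposition}\label{prop:false}
There are instances that satisfy items 1 and 2, $\alpha_0>4\sqrt{\lambda_W\lambda_H}$ and $\sqrt{2\eta}<B$, and in which the inequality of Theorem \ref{thm:md} is reversed. They can be chosen so that either (a) $A=1$, and hence item 4 holds, or (b) item 3 holds.
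\end{proposition}

\section{Conclusion}

Both theorems come from exact formulas for the risk. In the layer-peeled model, the terms of the formula vanish precisely at the collapsed minimizers. In the MD model, the formula lets us compare memorization with dilation without solving for either. The MD result needs a growth condition on $F$ and a noise bound that involves $A$. We have not decided whether $A$ can be dropped from that bound in the special case where $H^{CE}$ and $H^{LS}$ are proportional and both losses share one scale family.

\appendix

\section{Theoretical support for Theorem \ref{thm:lp}}\label{app:lp}

\subsection{Reformulating the risk}

Suppose that $\beta\le1$, and let $S$ be the entropy of $y_n^{(\beta)}$, which is the same for all $n$. The objective $\mathcal L_\alpha$ is the average over $k$ of
\[
\mathcal L^{(k)}=\frac1N\sum_n\ell_\alpha(W,h_n^{(k)},n)+\lambda_W\sum_n\norm{w_n}^2+\lambda_H\sum_n\norm{h_n^{(k)}}^2 .
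\]
Fix $k$, abbreviate $h_n=h_n^{(k)}$, and let $\bar h$ and $\bar w$ denote averages over $n$. We claim that
\begin{equation}\label{eq:id}
\begin{split}
\mathcal L^{(k)}=S&+\frac1N\sum_n\KL\big(y_n^{(\beta)}\,\big\|\,\pi_W(h_n)\big)\\
&+\lambda_W\sum_n\norm{w_n-c(h_n-\bar h)}^2+\frac{\lambda_H}{N-1}\sum_{m\ne n}\ip{h_m,h_n},
\end{split}
\end{equation}
where the last sum is over ordered pairs. Indeed, $y_n^{(\alpha)}-y_n^{(\beta)}=2N\lambda_Wc\,(e_n-\frac1N\mathbf 1)$, so
\[
\ell_\alpha(W,h_n,n)=S+\KL\big(y_n^{(\beta)}\,\big\|\,\pi_W(h_n)\big)-2N\lambda_Wc\,\ip{w_n-\bar w,h_n}.
\]
Now expand the square in \eqref{eq:id}, and use $\sum_n\ip{w_n-\bar w,h_n}=\sum_n\ip{w_n,h_n-\bar h}$ together with
\[
\lambda_Wc^2\sum_n\norm{h_n-\bar h}^2=\lambda_H\sum_n\norm{h_n}^2-\frac{\lambda_H}{N-1}\sum_{m\ne n}\ip{h_m,h_n}.
\]

\subsection{Proof of Theorem \ref{thm:lp}}

Let $\beta\le1$. For $H\ge0$, all three sums in \eqref{eq:id} are nonnegative. They vanish exactly when, for all $m\ne n$,
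\[
\ip{w_n-w_m,h_n}=t,\qquad w_n=c(h_n-\bar h),\qquad \ip{h_m,h_n}=0 .
\]
Given the last two conditions, the first says that $c\norm{h_n}^2=t$. Since $M\ge N$, all three can be met by taking $h_n=\sqrt{t/c}\,e_n$ for every $k$. Hence the minimizers are exactly the feasible pairs that satisfy them for every $k$.

Orthogonal nonnegative vectors have disjoint supports. So $w_n-w_m=c(h_n-h_m)$ shows that $c\,h_n$ is the entrywise positive part of $w_n-w_m$, which does not depend on $k$. This gives the stated description. For $\beta=1$ we have $t=0$, and the only minimizer is $(0,0)$.

If $\beta>1$, decrease $\lambda_W$ until $\beta=1$, which is possible because $\beta\to\alpha<1$ as $\lambda_W\to0$. This does not increase the objective anywhere and leaves its value at $(0,0)$ unchanged. So $(0,0)$ is also the only minimizer of the original problem. \qed

\section{Theoretical support for Theorem \ref{thm:md}}\label{app:md}

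\subsection{Preparation}\label{app:prep}

The objective in item 1 of Assumption \ref{ass} is twice that of \eqref{eq:P} with $N=2$, $K=1$ and penalties $\lambda_W/2$, $\lambda_H/2$. Put
\[
c=\sqrt{2\lambda_H/\lambda_W},\qquad \tau=\sqrt{2\lambda_W\lambda_H},\qquad p=\tfrac\alpha2+\tau,\qquad t=\log\tfrac{1-p}{p}.
\]
Then $c\tau=2\lambda$. As the configuration is nonzero, Theorem \ref{thm:lp} (with $\beta=2p$) gives $t>0$ and
\[
\ip{h_1,h_2}=0,\qquad w_2-w_1=c(h_2-h_1),\qquad c\norm{h_i}^2=t,\qquad cd^2=2t .
\]
In particular $\gamma^2=t^{CE}/t^{LS}>1$. Define
\[
D(x)=\log(1-p+pe^x)-px,\qquad Q(v)=\lambda\norm v^2+D\big(c\ip{h_2-h_1,v}\big).
\]
We have $D(0)=D'(0)=0$ and $D''(x)=1/\big(4\cosh^2\frac{x-t}2\big)$. So $D$ is convex, nonnegative, and increasing on $[0,\infty)$.

The loss is $\ell_\alpha(W,u,1)=\log(1+e^z)-\frac\alpha2z$ with $z=\ip{w_2-w_1,u}$. At $u=h_1+v$ we have $z=-t+x$, where $x=c\ip{h_2-h_1,v}$. The loss there therefore exceeds its value at $h_1$ by $D(x)+\tau x$. Adding the penalty and using $c\tau=2\lambda$, we obtain the first of the following formulas. The second follows by exchanging the classes.
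\begin{equation}\label{eq:exact}
\begin{split}
g_1(h_1+v)&=g_1(h_1)+2\lambda\ip{h_2,v}+Q(v),\\
g_2(h_2+v)&=g_2(h_2)+2\lambda\ip{h_1,v}+Q(-v).
\end{split}
\end{equation}
From now on we subtract the constant $g_1(h_1)+g_2(h_2)$ from both $F$ and $G$, so that $G(H)=0$. The linear terms in \eqref{eq:exact} integrate to zero under $\mu_r^i$. They are nonnegative when $h_i+v\ge0$, because $\ip{h_1,h_2}=0$. Hence
\begin{equation}\label{eq:FG}
\begin{split}
F(r)&=\int Q(v)\,d\mu_r^1+\int Q(-v)\,d\mu_r^2\ \ge0,\\
G(U)&\ge Q(u_1-h_1)+Q(h_2-u_2)\ \ge0 .
\end{split}
\end{equation}
Since $Q$ increases strictly along rays from the origin, $F$ is strictly increasing for scale families.

\begin{lemma}[\citealp{schlemm}]\label{lem:D}
If $0<b\le2t$ and $|x|\le b$, then $D(x)\le D(b)\,x^2/b^2$.
\end{lemma}

\begin{proof}
For $x\ge0$ we have $D''(-x)\le D''(x)$, and so $D(-x)\le D(x)$. It remains to show that $D(x)/x^2$ is nondecreasing on $(0,2t]$, that is, $\varphi(x):=xD'(x)-2D(x)\ge0$ there. We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=xD'''(x)$. Thus $\varphi$ is convex and nonnegative on $[0,t]$, and concave on $[t,2t]$. Finally, $D(2t)=(1-2p)t$ and $D'(2t)=1-2p$ give $\varphi(2t)=0$, so $\varphi\ge0$ on $[t,2t]$ too.
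\end{proof}

\subsection{Bounding $G$ and $F$}

Fix $\varepsilon\in(0,1)$, and put
\[
b=c\varepsilon d^2=2\varepsilon t,\qquad \Delta=\lambda(\varepsilon d)^2+D(b)>0 .
\]

\begin{lemma}\label{lem:FG}
\begin{enumerate}[label=(\alph*)]
\item If $r\le(1-\varepsilon)r_{\max}$, then $G(U)\ge2\Delta$ for every feasible $U$.
\item If $Ar\le\varepsilon d$, then $F(r)\le2\Delta\,r^2/(\varepsilon d)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $v=u_1-h_1$, the constraint \eqref{eq:con} gives
\[
\ip{h_2-h_1,v}=d^2+\ip{h_2-h_1,u_1-h_2}\ge\varepsilon d^2 .
\]
Hence $\norm v\ge\varepsilon d$ and $Q(v)\ge\Delta$. The same holds for $v=h_2-u_2$. Now apply \eqref{eq:FG}.

(b) On the support of $\mu_r^i$ we have $|c\ip{h_2-h_1,v}|\le cd\norm v\le b$. Lemma \ref{lem:D} gives $Q(\pm v)\le\Delta\norm v^2/(\varepsilon d)^2$, and we integrate.
\end{proof}

\subsection{Completing the proof}

For CE, take $\varepsilon=1-1/\gamma$. Since $r_{\max}=\eta d^2/C_{MD}$, item 4 says precisely that
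\[
r_{\max}^2<\eta(\varepsilon d)^2\qquad\text{and}\qquad Ar_{\max}<\varepsilon d .
\]
By Lemma \ref{lem:FG}(b), the feasible point $(H,r_{\max})$ has risk $F(r_{\max})<2\eta\Delta$. By Lemma \ref{lem:FG}(a), every feasible point with $r\le r_{\max}/\gamma$ has risk at least $2\eta\Delta$. Therefore $r_*^{CE}>r_{\max}^{CE}/\gamma$.

For LS, item 3 and $G\ge0=G(H)$ show that every point with $r>r_{\max}$ is worse than $(H,r_{\max})$. Therefore $r_*^{LS}\le r_{\max}^{LS}$. Together these give
\[
\frac{r_*^{CE}}{d^{CE}}>\frac{\eta\,d^{CE}}{\gamma\,C_{MD}}=\frac{\eta\,d^{LS}}{C_{MD}}\ge\frac{r_*^{LS}}{d^{LS}} .
\]
This proves Theorem \ref{thm:md}. \qed

\section{Theoretical support for Proposition \ref{prop:false}}\label{app:ex}

This appendix is not used in the proofs above. In both examples $\lambda_W=\tau$ and $\lambda_H=\tau/2$. Thus $c=1$, $2\lambda=\tau$, $d^2=2t$ and $4\sqrt{\lambda_W\lambda_H}=2\sqrt2\,\tau$. One family $\mu_r$ serves both classes and both losses. We write
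\[
a=r_{\max}^{LS},\qquad \xi=(e_2-e_1)/\sqrt2,\qquad \xi'=(e_1+e_2)/\sqrt2 .
\]
In each example the risk is coercive and lower semicontinuous, so minimizers exist.

\paragraph{(a) Failure without item 3.}
Let $M=2$, with $h_i$ a positive multiple of $e_i$ for both losses. Take $\tau=1/10$, $\alpha_0=3/10>2\sqrt2\,\tau$ and $C_{MD}=1$. Then $t^{CE}=\log9$, $t^{LS}=\log3$, $\gamma^2=2$ and $r_{\max}^{CE}=2a$.

Let $\mu_r$ be uniform on $\{\pm r\xi\}$ for $r\ne2a$, and uniform on $\{\pm r\xi'\}$ for $r=2a$. Then $A=1$, and $\sqrt{2\eta}<B$ for small $\eta$. For both losses, the point $(H,2a)$ is feasible and has risk $\tau(2a)^2=0.4a^2$. Since $F(r)\ge\tau r^2$, it follows that $r_*^{CE}\le2a$.

For LS, let $\eta\to0$ and note that $a=2\eta\log3$. If $r\le0.9a$, Lemma \ref{lem:FG}(a) bounds the risk below by a fixed positive multiple of $\eta$, which eventually exceeds $0.4a^2$. If $r\ge0.9a$ and $r\ne2a$, then $D''(0)=3/16$ gives
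\[
F(r)\ge F(0.9a)=\Big(\frac1{10}+\frac38\log3+o(1)\Big)(0.9a)^2>0.41a^2 .
\]
So for small $\eta$ we have $r_*^{LS}=2a\ge r_*^{CE}$. As $d^{LS}<d^{CE}$, the inequality is reversed.

\paragraph{(b) Failure when the noise bound ignores $A$.}
For large $T$, choose $\tau=1/(1+e^T)$ and $\alpha_0=2/(1+e^{3T/4})-2\tau$. Then $t^{CE}=T$, $t^{LS}=3T/4$, $\gamma^2=4/3$ and $\alpha_0/\tau\to\infty$. Write $d=d^{CE}$, and take $\eta=1/2$ and $C_{MD}=10d$. Then
\[
B=10(1-\sqrt3/2)>1=\sqrt{2\eta},\qquad r_{\max}^{CE}=d/20,\qquad a=3d/80 .
\]
Let $M=4$, with the CE features along $e_1,e_2$ and the LS features along $e_3,e_4$. Put $A=80/3$, so that $Aa=d$. Let $\mu_r$ have mass $1/(2A^2)$ at each of $\pm Ar\xi$, and the remaining mass at $0$. This is a scale family, so item 3 holds.

For CE, every $r>a$ has
\[
F(r)\ge A^{-2}D(2T)=A^{-2}T+o(1)\qquad(T\to\infty).
\]
At $r=4a/5$, the features $u_1=\frac35h_1+\frac25h_2$ and $u_2=\frac25h_1+\frac35h_2$ are feasible. Their norms are at most $\norm{h_1}$, so $G(U)\le2\log(1+e^{-T/5})=o(1)$. Moreover,
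\[
F(4a/5)=\tau(4a/5)^2+A^{-2}\big(D(8T/5)+D(-8T/5)\big)=\tfrac35A^{-2}T+o(1).
\]
Hence $r_*^{CE}\le a$ for large $T$.

For LS, the point $(H,a)$ has risk $\tau a^2=9\tau d^2/6400$. By Lemma \ref{lem:FG}(a), every point with $r\le0.9a$ has risk at least $\eta\tau(d^{LS}/10)^2=24\tau d^2/6400$. So $r_*^{LS}>0.9a$. Since $0.9\gamma>1$, we get $r_*^{LS}/d^{LS}>a/d\ge r_*^{CE}/d^{CE}$.

The failure also occurs with proportional features. Take $M=2$ as in (a), and replace $\mu_r$, for $r\le a$ only, by the uniform distribution on $\{\pm r\xi'\}$. Then $F$ is still strictly increasing for both losses, $F^{CE}(4a/5)$ only decreases, and the other estimates are unchanged. \qed

\end{document}
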